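# Polynomial-time omnipredictors for regression and the local rank of convex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor is a single predictor whose forecasts let a decision maker compete with the best hypothesis in a class $\mathcal C$, for every loss in a family. For labels in $[0,1]$ and convex Lipschitz losses, Gopalan, Okoroafor, Raghavendra, Shetty and Singhal learn one with additive error $\varepsilon$ in time $\exp(\tilde O(\varepsilon^{-2/3}))$, using a weak learner for all post-processings of $\mathcal C$.

We show that the problem has a polynomial-time approximation scheme. For nonnegative Lipschitz losses that are convex in the label and in a real action, we guarantee loss $(1+\gamma)\mathrm{OPT}+\varepsilon$ in time $2^{\mathrm{poly}(1/\gamma)}\mathrm{poly}(1/\varepsilon)$, using a weak learner for $\mathcal C$ alone. For linear regression the algorithm needs no oracle. For arbitrary action sets we give time $(2\gamma/\varepsilon)^{O(1/\sqrt\gamma)}\mathrm{poly}(1/\varepsilon)$, and we prove that this exponent is optimal. No such scheme exists for nonconvex Lipschitz losses or for two-dimensional labels.

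The main tool is a structure theorem. Distributions on $[0,1]$ split into $\mathrm{poly}(1/\varepsilon)$ cells, and inside each cell $O(\log(1/\varepsilon)/\gamma)$ statistics are sufficient for all convex losses. Splitting is essential: one global family needs $\tilde\Omega(\varepsilon^{-2/3})$ statistics even for a constant-factor approximation.

## 1 Introduction

A forecast is often made once and used by many people. Consider a service that predicts tomorrow's output $y\in[0,1]$ of a wind farm from weather features $x$.

- A trader commits to deliver an amount $t$. Surplus and shortfall are charged at different prices, which change daily.
- A grid operator schedules reserves, whose cost grows steeply with the shortfall.
- A maintenance contractor chooses among work plans, each with its own convex cost in $y$.

The service does not know these costs when it trains its model. It would still like each user to do about as well as with a model trained for that user's own cost.

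**Omniprediction.** This goal was formalized in [GKRSW22]. For binary labels it costs little more than minimizing one loss [GHKRW23, OKK25]. For real labels, the algorithm of [GKRSW22] takes time exponential in $1/\varepsilon$.

Gopalan et al. [GORSS24] reduced the exponent by predicting *sufficient statistics*, which are expectations of functions that approximately span the losses. Their running time is exponential in the number of statistics. They show that this number is $\tilde\Theta(\varepsilon^{-2/3})$ for convex Lipschitz losses, so a better basis cannot lead to polynomial time.

Their algorithm also needs a weak learner for
$$\mathrm{level}(\mathcal C)=\{r\circ c:\ c\in\mathcal C,\ |r|\le1\}.$$
For linear functions this class contains all halfspaces, which are believed to be hard to learn agnostically [Dan16].

### 1.1 Approximation schemes for regression

We remove both obstacles by allowing a multiplicative slack, say one percent. A predictor $p$ maps each $x$ to a distribution on labels. For a distribution $q$, write $\ell(q,a)=\mathbb E_{y\sim q}\ell(y,a)$.

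**Definition 1.1.** A predictor $p$ is an *$(\mathcal L,\mathcal C,\gamma,\varepsilon)$-omnipredictor* if each $\ell\in\mathcal L$ has a response rule $k_\ell$ such that
$$\ell(q,k_\ell(q))\le(1+\gamma)\inf_a\ell(q,a)+\varepsilon\quad\text{for all $q$ in the range of $p$},\tag{R}$$
$$\mathbb E\,\ell(y,k_\ell(p(x)))\le(1+\gamma)\inf_{c\in\mathcal C}\mathbb E\,\ell(y,c(x))+\varepsilon.\tag{O}$$

Condition (R) says that the user acts nearly optimally for the announced distribution. Without a condition of this kind, $p(x)$ could encode $x$ and leave all the learning to $k_\ell$. In our algorithms $k_\ell$ does not depend on the data or on $\mathcal C$. All algorithms succeed with probability at least $2/3$, and arithmetic has unit cost.

**Regression losses.** Let $\mathcal L_{\rm reg}$ consist of all $\ell:[0,1]\times[-1,1]\to[0,2]$ that are convex and $1$-Lipschitz in each argument separately. It contains $\phi(y-t)$ for every nonnegative convex $1$-Lipschitz $\phi$ with $\phi(0)=0$. Up to scaling, this covers the absolute, squared, $\ell_p$, Huber, quantile and expectile losses.

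Weak learners are defined in Section 3. Throughout, $Z$ bounds the cost of one call and of evaluating its output.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $\gamma,\varepsilon\in(0,\frac12]$ and*
$$T=\exp\big(C\gamma^{-6}\log(1/\gamma)\big)\cdot\varepsilon^{-C}.$$
*Suppose a class $\mathcal C$ of $[-1,1]$-valued hypotheses has a $(\rho,\sigma)$-weak learner with $\rho\le1/T$. Then an $(\mathcal L_{\rm reg},\mathcal C,\gamma,\varepsilon)$-omnipredictor can be learned with $\mathrm{poly}(T,1/\sigma,Z)$ time and samples. Each response $k_\ell(q)$ is computable in time $T$ from evaluations of $\ell$.*

The exponent of $1/\varepsilon$ does not depend on $\gamma$.

**Corollary 1.3.** *Let $x$ lie in the unit ball of $\mathbb R^d$, and let $\mathcal C=\{\langle\theta,x\rangle:\|\theta\|_2\le1\}$. For every distribution of $(x,y)$, an $(\mathcal L_{\rm reg},\mathcal C,\gamma,\varepsilon)$-omnipredictor can be learned from $\mathrm{poly}(T)$ samples in time $\mathrm{poly}(d,T)$.*

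**Arbitrary actions.** Now let the action set $\mathcal A$ be arbitrary, as in [GORSS24]. Let $\mathcal L_{\rm cvx}$ consist of all nonnegative losses that are convex and $1$-Lipschitz in $y$.

**Theorem 1.4.** *Let $0<\varepsilon\le\gamma\le\frac12$. Suppose $\mathrm{level}(\mathcal C)$ has a $(\rho,\sigma)$-weak learner with $\rho\le\varepsilon^2/C$. Then an $(\mathcal L_{\rm cvx},\mathcal C,\gamma,\varepsilon)$-omnipredictor can be learned with $O(1/(\varepsilon\sigma^2))$ calls and with time and samples*
$$(2\gamma/\varepsilon)^{O(1/\sqrt\gamma)}\cdot\mathrm{poly}(1/\varepsilon,1/\sigma,Z).$$
*The rule $k_\ell$ is the exact best response.*

**Limits.** The exponent in Theorem 1.4 is optimal, and both convexity and a one-dimensional label are needed.

**Theorem 1.5.** *There is a constant $\gamma_0>0$ such that, for suitable action sets and classes of two-valued hypotheses, learning an omnipredictor requires the following numbers of samples.*

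1. *For $\mathcal L_{\rm cvx}$ and $\varepsilon\le\gamma\le\gamma_0$: $(2\gamma/\varepsilon)^{\Omega(1/\sqrt\gamma)}$.*
2. *For nonnegative losses that are only $1$-Lipschitz in $y$, with $\gamma=\gamma_0$ and $\varepsilon$ small: $2^{\Omega(\varepsilon^{-1/2})}$.*
3. *For nonnegative convex $1$-Lipschitz losses of a label in the unit disc, with $\gamma=\gamma_0$ and $\varepsilon$ small: $2^{\Omega(\varepsilon^{-1/3})}$.*

*In each case $|\mathcal C|$ is logarithmic in the stated bound.*

Taking $\gamma=\varepsilon$ in part 1 shows that polynomial time for $\mathcal L_{\rm cvx}$ requires some multiplicative slack. The lower bounds use large action sets. We do not claim that the dependence on $\gamma$ in Theorem 1.2 is optimal.

### 1.2 Overview of technical contributions

**Local sufficient statistics.** Expectations of convex functions are determined by the curve $g(t)=\mathbb E(y-t)_+$ and its mirror image. The value and the steepness of $g$ both decrease with $t$. So $g$ passes through only $O(\log(1/\varepsilon))$ scales, and describing the whole passage costs $O(1)$ bits per scale. This description names a cell. Once the cell is known, a few evaluations of $g$ per scale determine it up to relative error. The scale boundaries depend on the distribution, which is how we avoid the approximate rank lower bound.

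**A fixed polynomial.** Inside a cell, a good response for a regression loss is a polynomial of degree $D=\mathrm{poly}(1/\gamma)$ in the local statistics. There are only $(\log(1/\varepsilon)/\gamma)^{O(D)}\le 2^{\mathrm{poly}(1/\gamma)}\mathrm{poly}(1/\varepsilon)$ monomials, so we can calibrate against all of them.

**A weak learner for $\mathcal C$ alone.** Such a learner controls only expressions that are affine in $c(x)$. We therefore bound the competitor's loss from below by a mixture of tangent lines. The competitor may be very far away on the local scale, so even a small expected slope can be costly. We cancel the slope exactly, using mixing weights with one extra factor that is linear in the forecast.

### 1.3 Organization

Section 2 proves the structural results and involves no learning. Section 3 sets up notation. Section 4 gives sufficient conditions for omniprediction, and Section 5 derives the upper bounds. Section 6 gives the boosting algorithm, Section 7 the lower bounds, and Section 8 further related work.

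## 2 Relative approximations to convex functions

Let $\mathcal F$ be the set of nonnegative convex $1$-Lipschitz functions on $[0,1]$, and write $p(f)=\mathbb E_{y\sim p}f(y)$. Fix $\eta\in(0,1]$ and put $\Lambda=\log_2(2/\eta)$.

**Theorem 2.1.** *The distributions on $[0,1]$ can be partitioned into $2^{O(\Lambda)}$ coarse cells with the following properties.*

1. *If $p,q$ share a coarse cell, then $p(f)+2\eta\le4(q(f)+2\eta)$ for all $f\in\mathcal F$.*
2. *For each coarse cell $Q$ and $\delta\in(0,1]$, there is a vector $u^Q(p)$ of $O(\Lambda/\delta)$ expectations under $p$, each lying in $[\frac14,1]$ for $p\in Q$. For every $f\in\mathcal F$ there is a vector $a\ge0$ such that*
$$p(f)+2\eta\le\langle a,u^Q(p)\rangle\le(1+\delta)(p(f)+2\eta)\quad\text{for all }p\in Q.$$
3. *For each $\gamma\in(0,1]$ there is a refinement into $2^{O(\Lambda/\sqrt\gamma)}$ fine cells. If $p,q$ share a fine cell, then $p(f)+2\eta\le(1+\gamma)(q(f)+2\eta)$ for all $f\in\mathcal F$.*

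The construction is explicit. The name of the cell of a finitely supported $p$ is computable in polynomial time. The possible names can be listed in time polynomial in the stated bounds.

### 2.1 Constructing the cells

**From convex functions to two curves.** For $t\ge0$ define
$$g_p^+(t)=\eta+\mathbb E_p(y-t)_+,\qquad g_p^-(t)=\eta+\mathbb E_p(1-y-t)_+ .$$
Both curves are convex, nonincreasing and $1$-Lipschitz, with values in $[\eta,2]$.

Expanding $f\in\mathcal F$ on the two sides of a minimizer gives
$$f(y)=\min f+\int(y-t)_+\,d\mu^+(t)+\int(1-y-t)_+\,d\mu^-(t).$$
Here $\mu^\pm$ are nonnegative measures on $[0,1]$ that record the increments of the slope, so each has mass at most $1$. Therefore, for a constant $c_f\ge0$ independent of $p$,
$$p(f)+2\eta=c_f+\int g_p^+\,d\mu^++\int g_p^-\,d\mu^-.\tag{1}$$
All coefficients are nonnegative. Relative approximations to the two curves thus give relative approximations to every $p(f)+2\eta$.

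**Profiles.** Let $g$ be one of the curves. Put $\mathrm{sl}(t)=\max(\eta,-g'(t+))$, a nonincreasing function with values in $[\eta,1]$. Start from $a_0=0$. While $a_i<1$, define:

- $V_i$, the largest integer power of two that is at most $g(a_i)$;
- $S_i$, the smallest integer power of two that is at least $\mathrm{sl}(a_i)$;
- $a_{i+1}=a_i+V_i/(2S_i)$.

The *profile* of $g$ is the sequence $(V_i,S_i)_i$. It determines the blocks $J_i=[a_i,a_{i+1}]$, which cover $[0,1]$. By construction,
$$V_i/2\le g<2V_i\ \text{ on }J_i,\qquad g\text{ is $S_i$-Lipschitz on }J_i,\qquad S_i|J_i|=V_i/2.\tag{2}$$

**Lemma 2.2.** *Each profile has $O(\Lambda)$ blocks, and there are $2^{O(\Lambda)}$ profiles.*

*Proof.* Each block is of one of three types.

- $\mathrm{sl}(a_{i+1})\le\mathrm{sl}(a_i)/2$. This happens at most $\Lambda$ times.
- $\mathrm{sl}(a_{i+1})>\max(\eta,\mathrm{sl}(a_i)/2)$. Then $-g'\ge S_i/4$ on $J_i$, so $g$ drops by at least $V_i/8\ge g(a_i)/16$. This happens $O(\Lambda)$ times.
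- $\mathrm{sl}(a_{i+1})=\eta>\mathrm{sl}(a_i)/2$. Then $S_i<4\eta$ and $V_i>\eta/2$, so $|J_i|>1/16$. This happens at most $16$ times.

The sequences $(V_i)$ and $(S_i)$ are nonincreasing, have length $O(\Lambda)$, and take values in a fixed set of size $O(\Lambda)$. There are $2^{O(\Lambda)}$ such sequences. ∎

**Proof of Theorem 2.1.** A coarse cell consists of the distributions with given profiles for $g^+_p$ and $g^-_p$. Part 1 follows from (1) and (2).

*Part 2.* Cut each block of each curve into $\lceil1/\delta\rceil$ equal pieces. The coordinates of $u^Q(p)$ are the constant $1$ and the numbers $g_p^\pm(t')/(2V_i)$, where $t'$ is the left endpoint of a piece of $J_i$. They lie in $[\frac14,1]$ by (2). If $t$ lies in the piece starting at $t'$, then
$$0\le g(t')-g(t)\le\delta V_i/2\le\delta g(t).$$
Replacing each $t$ by $t'$ in (1) gives the vector $a$.

*Part 3.* Fix a block and rescale it by setting $h(v)=g(a_i+v|J_i|)/V_i$ for $v\in[0,1]$. This function is convex, with values in $[\frac12,2]$ and slopes in $[-\frac12,0]$. We encode it through its Moreau envelope, which gives an explicit form of the Dudley–Bronshtein entropy bound [Dud74, Bro76]:
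$$e(z)=\min_{v\in[0,1]}\big[h(v)+(v-z)^2/2\big],\qquad z\in[-1,1].$$
The function $e$ is convex, as a partial minimum of a jointly convex function. Also $e(z)-z^2/2$ is concave, as a minimum of affine functions. Finally,
$$h(v)=\max_{z\in[-1,1]}\big[e(z)-(v-z)^2/2\big].\tag{3}$$
Here "$\ge$" is immediate, and equality holds when $z-v\in[-\frac12,0]$ is a subgradient of $h$ at $v$.

Let $r=\lceil2/\sqrt\gamma\rceil$, and record the integers $\lfloor r^2e(j/r)\rfloor$ for $|j|\le r$. The second differences of $r^2e(j/r)$ lie in $[0,1]$, so those of the record lie in $\{-1,0,1,2\}$. The first two entries take $O(r^2)$ values each. Hence there are $2^{O(r)}$ records.

Between grid points, $e$ lies below its linear interpolant by at most $1/(8r^2)$. Two envelopes with the same record therefore differ by at most $9/(8r^2)$. By (3), so do the corresponding functions $h$. Their ratio is at most $1+9/(4r^2)\le1+\gamma$.

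A fine cell fixes both profiles and all $O(\Lambda)$ records. There are $2^{O(\Lambda r)}$ fine cells, and (1) gives the claim. ∎

### 2.2 Polynomials in the local statistics

We next show that any decision based on estimates of a few convex expectations can be written as a low-degree polynomial. The construction is Bernstein's. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 2.3.** *Let $Q,\delta,u^Q$ be as in Theorem 2.1(2). Suppose $f_1,\dots,f_K\in\mathcal F$ and $m>0$ satisfy $v_k(p):=(p(f_k)+2\eta)/m\le1$ on $Q$. Put $D=K\lceil K/\delta^2\rceil$. There is a random vector $\hat v$, whose law depends on $p\in Q$, such that:*

- *$\mathbb E\|\hat v-v(p)\|_\infty\le2\delta$;*
- *for every $\varphi:\mathbb R^K\to[0,1]$, the function $p\mapsto\mathbb E\varphi(\hat v)$ is a polynomial in $u^Q(p)$ of degree at most $D$ and norm at most $9^D$.*

*Proof.* Let $a_k$ be the vector for $f_k$, and put $\chi_k=\langle a_k,u^Q(p)\rangle/(2m)\in[0,1]$. Since $u^Q\ge\frac14$ and $a_k\geq 0$, the linear form $\chi_k$ has norm at most $4$.

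Toss $D/K$ independent coins of bias $\chi_k$, and let $\hat v_k$ be twice their average. Its mean is within $\delta$ of $v_k$, and its variance is at most $\delta^2/K$. This gives the first claim.

Each outcome of the $D$ coins has probability equal to a product of $D$ factors $\chi_k$ or $1-\chi_k$. The norms of these products sum to at most $(4+5)^D$. ∎

### 2.3 A lower bound for global statistics

Multiplicative slack alone does not shrink the basis of [GORSS24]. Their lower bound is the case $\alpha=1$ of the next statement, without the logarithm.

**Theorem 2.4.** *Let $\alpha\ge1$ and $\varepsilon\le1/8$. Suppose a linear space $\mathcal V$ contains, for each $f\in\mathcal F$, a function $\hat f$ with $f\le\hat f\le\alpha f+\varepsilon$. Then $\dim\mathcal V=\Omega(\varepsilon^{-2/3}/\log(\alpha/\varepsilon))$.*

*Proof.* Let $n=\lfloor\varepsilon^{-2/3}/2\rfloor$ and $r=\dim\mathcal V$. We may assume $r\le n/2$. Put $f_i(y)=(y-\frac{i-1}n)_+$. The $n\times n$ matrix $A_{ij}=n\hat f_i(j/n)$ has rank at most $r$.

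Let $B$ be its upper triangular part, including the diagonal. The diagonal entries are at least $1$, so $\det B\ge1$. Also $\|B\|\le2\alpha n^2$. Entries below the diagonal lie in $[0,n\varepsilon]$, so $\|A-B\|_F^2\le n^4\varepsilon^2\le n/8$.

By the Eckart–Young theorem, the $n-r$ smallest singular values of $B$ have mean square at most $1/4$. Their product is therefore at most $2^{-n/2}$. This gives $1\le(2\alpha n^2)^r2^{-n/2}$, as required. ∎

## 3 Loss minimization

### 3.1 Predictors and calibration

For the upper bounds, round labels to the grid $G=\{0,1/M,\dots,1\}$, where $M=\lceil1/\varepsilon\rceil$. This changes each loss by at most $\varepsilon$, so we assume $y\in G$. Predictors take values in the simplex $\Delta(G)$. The *simulated label* $\tilde y$ is drawn from $p(x)$.

For a weight $w:\Delta(G)\to[0,1]$, a test $b:\mathcal X\to[-1,1]$ and $j\in G$, define
$$\mathrm{err}(w,b,j)=\mathbb E\big[w(p(x))\,b(x)\,(\mathbf 1[y=j]-p_j(x))\big].$$
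Following [GKSZ22], call $p$ *$(\mathcal W,\mathcal B,\rho)$-multicalibrated* if $|\mathrm{err}(w,b,j)|\le\rho$ for all $w\in\mathcal W$, $b\in\mathcal B$ and $j\in G$. In that case, for every $r:G\to\mathbb R$,
$$\big|\mathbb E[w(p(x))\,b(x)\,(r(y)-r(\tilde y))]\big|\le(M+1)\rho\|r\|_\infty.\tag{4}$$

### 3.2 Weak learning

A *$(\rho,\sigma)$-weak learner* for $\mathcal B$ receives samples $(x,z)$ with $z\in[-1,1]$. It returns either $\bot$ or some $b\in\mathcal B$ with $\mathbb E[zb(x)]\ge\sigma$. It may return $\bot$ only if $\mathbb E[zb(x)]<\rho$ for all $b\in\mathcal B$. As in [GORSS24], we treat it as an oracle that does not fail.

## 4 Omniprediction via outcome indistinguishability

Both arguments follow the pattern of [GHKRW23]. We prove an inequality for simulated labels and transfer it to real labels.

### 4.1 Arbitrary actions

Let $\mathcal P$ be the fine partition for $\gamma$ and $\eta=\varepsilon/\gamma$. Let $Q(x)$ be the cell containing $p(x)$.

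**Theorem 4.1.** *Suppose $p$ is both $(\{\mathbf 1_Q\}_{Q\in\mathcal P},\{1\},\varepsilon^2/|\mathcal P|)$-multicalibrated and $(\{1\},\mathrm{level}(\mathcal C),\varepsilon^2)$-multicalibrated. Let $(q_Q)_{Q\in\mathcal P}$ be distributions with $\Pr[q_{Q(x)}\notin Q(x)]\le\varepsilon$. Then $q(x)=q_{Q(x)}$ is an $(\mathcal L_{\rm cvx},\mathcal C,3\gamma,O(\varepsilon))$-omnipredictor under best response.*

*Proof.* Fix $\ell$ and $c$, and let $a(x)$ be the best response to $q(x)$. If the minimum is not attained, an $\varepsilon$-minimizer adds only $O(\varepsilon)$ below.

When $q(x)\in Q(x)$, apply Theorem 2.1(3) twice. Suppressing $x$,
$$\ell(p,a)+2\eta\le(1+\gamma)(\ell(q,a)+2\eta)\le(1+\gamma)(\ell(q,c)+2\eta)\le(1+\gamma)^2(\ell(p,c)+2\eta).$$
At the remaining points, $\ell(\cdot,a)-\ell(\cdot,c)$ is $2$-Lipschitz and has nonpositive mean under $q$, so it is at most $2$ everywhere. Since $\gamma\eta=\varepsilon$,
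$$\mathbb E\,\ell(\tilde y,a(x))\le(1+3\gamma)\,\mathbb E\,\ell(\tilde y,c(x))+8\varepsilon.$$

Put $r_j(a)=\ell(j,a)-\ell(0,a)\in[-1,1]$. Since $a(x)$ equals a fixed action $a_Q$ on each cell, replacing $\tilde y$ by $y$ changes the left expectation by
$$\sum_{Q,j}r_j(a_Q)\,\mathrm{err}(\mathbf 1_Q,1,j).$$
It changes the right expectation by $\sum_j\mathrm{err}(1,r_j\circ c,j)$. Both changes are $O(\varepsilon)$ in absolute value. ∎

### 4.2 Regression losses

Now use the coarse cells with $\eta=\varepsilon$. Let $N$ exceed a large absolute constant. Take the statistics $u^Q$ with accuracy $1/(320N^2)$. Let $D=O(N^6)$ be the degree in Lemma 2.3 for $K=2N+1$. Define
$$\mathcal W=\big\{\,p\mapsto\mathbf 1[p\in Q]\cdot p_i\cdot u^Q(p)^\nu\ :\ Q\text{ a coarse cell},\ i\in G,\ |\nu|\le2D\,\big\},$$
where $u^\nu$ is a monomial of degree $|\nu|$. This family does not depend on the loss.

**Theorem 4.2.** *There is an absolute constant $C_1$ such that every $(\mathcal W,\mathcal C\cup\{1\},2^{-C_1D}\varepsilon^{C_1})$-multicalibrated predictor is an $(\mathcal L_{\rm reg},\mathcal C,O(1/N),O(\varepsilon))$-omnipredictor.*

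*Proof.* Fix $\ell\in\mathcal L_{\rm reg}$. Let $[t]$ be the point of $[-1,1]$ nearest to $t$, and define
$$\bar\ell(y,t)=\ell(y,[t])+|t-[t]|+2\varepsilon\qquad(t\in\mathbb R).$$
This function is convex and $1$-Lipschitz in $t$. Each $\bar\ell(\cdot,t)$, and each average of these functions, has the form $f+2\eta$ with $f\in\mathcal F$.

Until Step 5 we work in one coarse cell $Q$, and $p$ denotes a distribution in $Q$.

**Step 1: normalization.** Fix a representative $q\in Q$ and let $m=\min_t\bar\ell(q,t)\in[2\varepsilon,4]$. The set $\{t:\bar\ell(q,t)\le40m\}$ is an interval $[t_0,t_N]\subseteq[-161,161]$. Let $t_0<t_1<\dots<t_N$ be equally spaced. Define
$$F(z)=\frac{\bar\ell(p,\,t_0+z(t_N-t_0))}m,\qquad F_k=F(k/N),\qquad\bar F_k=N\int_{(k-1)/N}^{k/N}F,\qquad H=\min_{\mathbb R}F.$$

We use the following fact. A convex function from $[0,1]$ to $[0,B]$ is within $2B/N$ of its minimum at some grid point. To see this, move from a minimizer to the first grid point in the direction of the farther endpoint, and apply convexity.

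Applied to $q$, the fact gives an index $k^*$ with $\bar\ell(q,t_{k^*})\le2m$. Theorem 2.1(1) then gives, for all $p\in Q$,
$$H\ge\tfrac14,\qquad F\le160\text{ on }[0,1],\qquad F_0,F_N\ge10,\qquad F_{k^*}\le8.\tag{5}$$
In particular $F$ attains its minimum in $[0,1]$, and $\min_kF_k\le H+320/N$.

**Step 2: averaged tangents.** For $1\le k\le N$ define
$$A_k(y,c)=\frac1{t_k-t_{k-1}}\int_{t_{k-1}}^{t_k}\big[\bar\ell(y,t)+\partial_t\bar\ell(y,t)(c-t)\big]\,dt .$$
This is affine in $c$ with coefficients $O(1)$, and $A_k(y,c)\le\bar\ell(y,c)$ for all $y,c$. With $z=(c-t_0)/(t_N-t_0)$, integration by parts gives
$$\mathbb E_{y\sim p}A_k(y,c)=m(\alpha_k+s_kz),\qquad s_k=N(F_k-F_{k-1}),\qquad\alpha_k=2\bar F_k-F_k-\tfrac{k-1}Ns_k.\tag{6}$$

We claim that some probability vector $\lambda^*$ satisfies
$$\lambda^*\cdot s=0,\qquad\lambda^*\cdot\alpha\ge H-960/N.\tag{7}$$
Let $j$ minimize $F_j$. By (5), $0<j<N$, and so $s_j\le0\le s_{j+1}$. One side of $j/N$ has length at least $\frac12$, so convexity gives $\min(|s_j|,s_{j+1})\le320$.

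For $k\in\{j,j+1\}$, the line $\alpha_k+s_kz$ takes at $z=j/N$ the value
$$2\bar F_k-F_j-|s_k|/N\ \ge\ H-(320+|s_k|)/N .$$
Mix these two lines so that the slope is zero. The weighted mean of $|s_k|$ is then at most $2\min(|s_j|,s_{j+1})\le640$. This proves (7).

**Step 3: polynomial weights.** Apply Lemma 2.3, with normalizer $160m$, to the $2N+1$ numbers $F_k$ and $\bar F_k$. It gives estimates whose largest error $\Delta$ satisfies $\mathbb E\Delta\le1/N^2$. Define $\hat s$ and $\hat\alpha$ from these estimates by (6). Put $\delta=1000/N$ and $\Gamma=F_0-F_{k^*}\in[2,160]$. Breaking ties in a fixed way, define:

- $\pi_k(p)$, the probability that $k$ minimizes $\hat F_k$;
- $\kappa(p)=\mathbb E[1/\max(1,\hat F_0-\hat F_{k^*})]$;
- $\lambda(p)=\mathbb E\hat\lambda$, where $\hat\lambda$ is a probability vector maximizing $\hat\lambda\cdot\hat\alpha-2|\hat\lambda\cdot\hat s|$.

All coordinates of $\pi,\kappa,\lambda$ are polynomials in $u^Q(p)$ of degree at most $D$ and norm at most $9^D$. They satisfy
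$$\sum_k\pi_kF_k\le H+\delta,\qquad|\kappa\Gamma-1|\le\delta,\qquad\lambda\cdot\alpha\ge H-\delta,\qquad|\lambda\cdot s|\le\delta.\tag{8}$$
The first bound holds because the selected $F_k$ is within $2\Delta$ of $\min_kF_k$. The second follows from $|\Gamma/\max(1,\hat\Gamma)-1|\le|\Gamma-\hat\Gamma|\le2\Delta$.

For the last two, let $\Psi(\lambda)=\lambda\cdot\alpha-2|\lambda\cdot s|$. Its estimated version differs from it by at most $7N\Delta$ on the simplex. Concavity of $\Psi$ and (7) give
$$\Psi(\lambda)\ge\mathbb E\Psi(\hat\lambda)\ge H-960/N-14/N\ge H-\delta .$$
This implies the third bound. The mixed line lies below $F$, whose minimizer is in $[0,1]$, so $\lambda\cdot\alpha-|\lambda\cdot s|\le H$. Subtracting the bound on $\Psi(\lambda)$ gives the fourth.

**Step 4: cancelling the slope exactly.** Let $\omega^-$ have entries $1/N$ for $k\le k^*$ and zero elsewhere. Let $\omega^+$ have entries $1/N$ for $k>k^*$ and zero elsewhere. By telescoping,
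$$\omega^-\cdot s=-\Gamma,\qquad\omega^+\cdot s=F_N-F_{k^*}\in[2,160].$$
Since $\alpha_k\ge-160-|s_k|$ and $\sum_k|s_k|/N\le320$, we also have $\omega^\pm\cdot\alpha\ge-480$. Define
$$\lambda'=\lambda+\delta\omega^+,\qquad\mu=\kappa\,\big[\Gamma\lambda'+(\lambda'\cdot s)\,\omega^-\big].$$
By (8), $0\le\lambda'\cdot s\le161\delta$. Using (8) again, together with $\kappa\le1$ and $H\ge\frac14$, we obtain
$$\mu\ge0,\qquad\mu\cdot s=0,\qquad\|\mu\|_1\le1+O(\delta),\qquad\mu\cdot\alpha\ge(1-O(\delta))H .$$

Now define the response rule and two comparison functions:
$$k_\ell(p)=\Big[\sum_k\pi_k(p)t_k\Big],\qquad U_p(y)=\sum_k\pi_k(p)\,\bar\ell(y,t_k),\qquad L_p(y,c)=\sum_k\mu_k(p)A_k(y,c).$$
Convexity and nonnegativity of $\bar\ell$ give, for every $y$ and $c$,
$$\ell(y,k_\ell(p))\le U_p(y),\qquad L_p(y,c)\le(1+O(\delta))\,\bar\ell(y,c).\tag{9}$$
Since $\mu\cdot s=0$, the mean of $L_p(y,c)$ under $p$ equals $m\,\mu\cdot\alpha$ for every $c$. Hence
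$$\mathbb E_{y\sim p}U_p(y)\le(1+4\delta)mH\le(1+O(\delta))\,\mathbb E_{y\sim p}L_p(y,c).\tag{10}$$
As $mH=\min_t\ell(p,t)+2\varepsilon$, the first inequalities in (9) and (10) prove (R).

**Step 5: passing to real labels.** The quantities $\Gamma$ and $s_k$ are linear forms in $(p_i)_{i\in G}$. Their coefficients have absolute value at most $(t_N-t_0)/m=O(1/\varepsilon)$. So $\mathbf 1_Q\mu_k$ is a linear combination of members of $\mathcal W$ whose coefficients have total magnitude $2^{O(D)}\varepsilon^{-O(1)}$. The same holds for $\mathbf 1_Q\pi_k$, because $\sum_ip_i=1$.

Fix $c\in\mathcal C$. Since $A_k$ is affine in $c$, we can apply (4) term by term with $b=1$ and $b=c$. There are $\varepsilon^{-O(1)}$ cells. For $C_1$ large enough, replacing $y$ by $\tilde y$ therefore changes each of $\mathbb EU_{p(x)}(y)$ and $\mathbb EL_{p(x)}(y,c(x))$ by at most $\varepsilon$. By (9) and (10),
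$$\begin{aligned}\mathbb E\,\ell(y,k_\ell(p(x)))&\le\mathbb E\,U_{p(x)}(\tilde y)+\varepsilon\\&\le(1+O(\delta))\,\mathbb E\,L_{p(x)}(\tilde y,c(x))+\varepsilon\\&\le(1+O(\delta))\,\mathbb E\,\ell(y,c(x))+O(\varepsilon).\end{aligned}$$
This is (O). ∎

## 5 Main applications

We use the following standard boosting statement, proved in Section 6.

**Lemma 5.1.** *Let $\mathcal W_0,\mathcal W_1$ be finite families of weights, and suppose $\mathcal B$ has a $(\rho,\sigma)$-weak learner. With probability $0.9$, one can find a predictor that is both $(\mathcal W_0,\{1\},\beta)$- and $(\mathcal W_1,\mathcal B,\rho)$-multicalibrated. The algorithm makes $O(M|\mathcal W_1|/\sigma^2)$ calls. Its time and sample complexity are polynomial in $M,|\mathcal W_0|,|\mathcal W_1|,1/\beta,1/\sigma,Z$ and the cost of evaluating a weight.*

### 5.1 Regression losses

*Proof of Theorem 1.2.* Take $N=\Theta(1/\gamma)$ and reduce $\varepsilon$ by a constant factor. Apply Lemma 5.1 with $\mathcal W_0=\mathcal W_1=\mathcal W$, $\mathcal B=\mathcal C$ and $\beta=1/T$. Theorem 4.2 gives correctness.

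Each cell has $O(N^2\Lambda)$ statistics, where $\Lambda=\log_2(2/\varepsilon)$. Since $\Lambda^{2D}\le(2D)!\,e^\Lambda$,
$$|\mathcal W|\le\varepsilon^{-O(1)}\,O(N^2\Lambda)^{2D}\le2^{O(D\log D)}\,\varepsilon^{-O(1)}\le T .$$

It remains to compute $k_\ell(p)$. First replace $\ell$ by its bilinear interpolant on a grid of spacing $1/M$. The interpolant lies in $\mathcal L_{\rm reg}$ and is within $2\varepsilon$ of $\ell$.

A coarse cell is cut out by linear inequalities in $p$, some of them strict, so linear programming finds a canonical representative. The quantities in Step 1 and the coin biases in Lemma 2.3 then come from explicit piecewise linear functions. Summing over the $2^D$ coin outcomes gives $\pi(p)$. ∎

### 5.2 Linear regression

*Proof of Corollary 1.3.* Estimate $v=\mathbb E[zx]$ by a sample mean $\hat v$. Euclidean error $\rho/4$ with failure probability $\zeta$ requires $O(\rho^{-2}\log(1/\zeta))$ samples, whatever the dimension.

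If $\|\hat v\|\ge3\rho/4$, return $\theta=\hat v/\|\hat v\|$, which satisfies $\langle\theta,v\rangle\ge\rho/2$. Otherwise $\|v\|<\rho$, and we return $\bot$. This is a $(\rho,\rho/2)$-weak learner. Apply Theorem 1.2 with a union bound over the calls. ∎

### 5.3 Convex losses with arbitrary actions

*Proof of Theorem 1.4.* Reduce $\gamma$ and $\varepsilon$ by the same constant factor. Apply Lemma 5.1 with $\mathcal W_0=\{\mathbf 1_Q\}_{Q\in\mathcal P}$, $\beta=\varepsilon^2/|\mathcal P|$, $\mathcal W_1=\{1\}$ and $\mathcal B=\mathrm{level}(\mathcal C)$.

Then draw $n=\lceil10|\mathcal P|/\varepsilon\rceil$ further points. Let $q_Q$ be the first of their forecasts that lands in $Q$, or an arbitrary distribution if none does. The expected mass of the missed cells is at most $|\mathcal P|/n$, so this mass is at most $\varepsilon$ with probability $0.9$.

Theorem 4.1 now applies, and $|\mathcal P|=(2\gamma/\varepsilon)^{O(1/\sqrt\gamma)}$ by Theorem 2.1(3). ∎

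## 6 Achieving multicalibration

*Proof of Lemma 5.1.* This is the potential argument of [HKRR18]. Let $e_j$ be the unit vector for label $j$, and put $\Phi=\mathbb E\|e_y-p(x)\|_2^2\in[0,2]$.

Suppose $\pm\mathrm{err}(w,b,j)\ge\tau$. Replace $p(x)$ by the Euclidean projection of $p(x)\pm\tau\,w(p(x))b(x)e_j$ onto $\Delta(G)$. Expanding the square shows that $\Phi$ drops by at least $\tau^2$.

Start from a constant predictor and repeat the following steps.

1. Use fresh samples to estimate every $\mathrm{err}(w,1,j)$ with $w\in\mathcal W_0$ to within $\beta/4$. If an estimate exceeds $\beta/2$ in absolute value, update with $\tau=\beta/4$ and begin a new round.
2. Otherwise, call the weak learner on $z=\pm w(p(x))(\mathbf 1[y=j]-p_j(x))$ for each $w\in\mathcal W_1$, each $j$ and each sign. If some call returns a test, update with $\tau=\sigma$ and begin a new round.
3. If all calls return $\bot$, stop.

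There are at most $32/\beta^2$ updates of the first kind and $2/\sigma^2$ of the second. Step 2 therefore runs at most $2/\sigma^2+1$ times. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $0.9$. Both conditions hold at termination. The predictor is evaluated by replaying its updates. ∎

## 7 Lower bounds

Let $\mathcal G$ be a convex set of nonnegative functions of the label that contains the constants in $[0,2]$. For $\theta\le\frac12$ and $\tau\le1$, an *$(n,\theta,\tau)$-cube* consists of:

- functions $f_0,\dots,f_n\in\mathcal G$ with values in $[0,1]$;
- an affine map $v\mapsto p_v$ from $[-1,1]^{n+1}$ to label distributions, with $p_v(f_i)=\theta(1+\tau v_i)$.

Put $\xi=10^{-6}$.

**Proposition 7.1.** *Suppose $\mathcal G$ has an $(n,\theta,\tau)$-cube, where $n$ is sufficiently large and $2\gamma+\varepsilon/\theta\le\xi\tau$. Then there are an action set and a class $\mathcal C$ of $n+2$ two-valued hypotheses for which learning a $(\gamma,\varepsilon)$-omnipredictor for all losses with $\ell(\cdot,a)\in\mathcal G$ requires $2^{\Omega(n)}$ samples.*

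*Proof.* By the Gilbert–Varshamov bound, there is a code $\mathcal X\subseteq\{\pm1\}^n$ of size $2^{\Omega(n)}$ and distance at least $n/4$. Let $x$ be uniform on it. The actions are $-1$, $+1$ and the vectors in $\{\pm1\}^n$. The class $\mathcal C$ consists of the coordinates $x_i$ and the constants $\pm1$.

Put $\kappa=1/20$ and $\zeta=1/6400$. Under $\mathcal D_0$ the label has law $p_{(0,\kappa x)}$. For $h:\mathcal X\to\{\pm1\}$, under $\mathcal D_h$ it has law $p_{(h(x),\kappa x)}$.

Call $(L/\theta-1)/\tau$ the *score* of a loss value $L$. Against any benchmark of score at most $1$, conditions (R) and (O) allow an excess score of at most $\xi$. Let $z_i(x)$ be the score of $p(x)(f_i)$.

Call $p$ *faithful at $x$* if $|z_0|\le2\zeta$, and $x_iz_i\ge\kappa/4$ for all but at most $n/20$ indices $i\ge1$. Call $p$ *faithful* if this holds with probability at least $0.98$ over $x$.

**Every omnipredictor for $\mathcal D_0$ is faithful.** Consider the loss under which action $-1$ costs $f_i(y)$, action $+1$ has constant score $r$ with $|r|<\kappa$, and all other actions cost $2$. Some member of $\mathcal C$ is optimal at every $x$, so pointwise regrets are nonnegative.

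Take $i=0$ and $r=\pm\zeta$. Whenever $\pm z_0>2\zeta$, condition (R) forces the wrong action, with regret $\zeta$. By (O), $\Pr[|z_0|>2\zeta]\le2\xi/\zeta$.

Take $i\ge1$ and $r=\pm\kappa/2$. Whenever $x_i=\pm1$ and $x_iz_i<\kappa/4$, condition (R) forces regret $\kappa/2$. So $\Pr[x_iz_i<\kappa/4]\le4\xi/\kappa$.

By Markov's inequality, $p$ fails to be faithful at $x$ with probability at most $2\xi/\zeta+80\xi/\kappa<0.02$.

**No faithful predictor is an omnipredictor for $\mathcal D_h$ when $\Pr[h(x)=1]\ge0.45$.** Let $\mathrm{dec}(a)$ be a codeword nearest to $a$. Let action $+1$ have constant score $\kappa$, and let action $-1$ cost $2$. For $a\in\{\pm1\}^n$ put
$$\ell(y,a)=\theta+\frac1{2n}\sum_{i:\,a_i=-1}(f_i(y)-\theta)+\frac12\,\mathbf 1[h(\mathrm{dec}(a))=1]\,(f_0(y)-\theta).$$
This is a convex combination of members of $\mathcal G$.

Suppose $p$ is faithful at $x$. The all-ones vector has predicted score at most $\zeta<\kappa-\xi$, so the response is some vector $a$.

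Let $B$ be the set of indices with $x_iz_i\ge\kappa/4$ and $a_i\ne x_i$. Correcting these coordinates lowers the predicted score by at least $|B|\kappa/(8n)-\zeta$. By (R), this is at most $\xi\le\zeta$, so $|B|\le n/20$. Thus $a$ is within distance $n/10$ of $x$, and $\mathrm{dec}(a)=x$.

The true score at such a point is at least $\frac12\mathbf 1[h(x)=1]-\kappa/2$. At every other point it is at least $-1$. The expected score is therefore at least
$$\tfrac12(0.45-0.02)-0.025-0.02=0.17 .$$
The constant hypothesis $+1$ has score $0.05$, so (O) fails.

**Indistinguishability.** Choose $h$ uniformly at random. Since $p_v$ is affine in $v$, samples from $\mathcal D_0$ and $\mathcal D_h$ have the same law until a point $x$ repeats. With at most $\sqrt{|\mathcal X|/5}$ samples, a repeat has probability at most $0.1$.

A learner that succeeds on $\mathcal D_0$ with probability $2/3$ therefore outputs a faithful predictor on $\mathcal D_h$ with probability at least $2/3-0.1$. Also $\Pr_x[h(x)=1]\ge0.45$ with probability at least $0.9$ over $h$. So the learner fails on some $\mathcal D_h$ with probability greater than $1/3$. ∎

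**Proof of Theorem 1.5.** It suffices to construct cubes.

*Part 1.* Let $\eta=\varepsilon/\gamma$, $\theta=\eta/16$, $\tau=18\gamma/\xi$ and $s=\sqrt{2\tau}$. For $\gamma_0$ small we have $s\le\frac12$. Put
$$n=\Big\lfloor\frac{\ln(2/\eta)}{6s}\Big\rfloor,\qquad t_i=\tfrac12e^{-3si},\qquad f_i(y)=\frac{2\theta}{t_i^2}(t_i-y)_+\qquad(0\le i\le n).$$
Since $t_i^2\ge2\theta$, each $f_i$ lies in $\mathcal F$. The intervals $[(1-s)t_i,(1+s)t_i]$ are disjoint.

Let $\psi_i$ equal $-1$ on the middle half of the $i$th interval, $+1$ on the rest of that interval, and $0$ elsewhere. Let $p_v$ have density $1+\sum_iv_i\psi_i$ on $[0,1]$.

Each $\psi_i$ is orthogonal to affine functions, and hence to $f_j$ for $j\ne i$. Also
$$\int(t_i-y)_+\psi_i(y)\,dy=s^2t_i^2/4=\tau t_i^2/2 .$$
Therefore $p_v(f_i)=\theta(1+\tau v_i)$. Finally, $2\gamma+\varepsilon/\theta=\xi\tau$ and $n=\Theta(\log(2\gamma/\varepsilon)/\sqrt\gamma)$.

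*Parts 2 and 3.* Take $n+2$ equally spaced labels $y_0,\dots,y_{n+1}$, in $[0,1]$ for part 2 and on the unit circle for part 3. Let $p_v$ give mass $(1+v_i)/(2n+2)$ to $y_i$ for $i\le n$, and the remaining mass to $y_{n+1}$. Use, respectively,
$$f_i(y)=\Big(\tfrac1{n+1}-|y-y_i|\Big)_+,\qquad f_i(y)=\Big(\langle y,y_i\rangle-\cos\tfrac{2\pi}{n+2}\Big)_+ .$$
Each $f_i$ vanishes at every $y_j$ with $j\ne i$. This gives cubes with $\tau=1$, and with $\theta=\Theta(n^{-2})$ and $\theta=\Theta(n^{-3})$ respectively. Take $\gamma_0\le\xi/4$ and the largest $n$ with $\varepsilon/\theta\le\xi/2$. ∎

## 8 Further related work

**Omniprediction for real labels.** The closest work is [GORSS24], from which we take the problem and the use of hinge functions as statistics.

Lu, Roth and Shi [LRS25] obtain polynomial sample complexity for Lipschitz losses by imposing separate calibration constraints for each loss in a finite family. This does not give polynomial time for $\mathcal L_{\rm reg}$, which has no subexponential net even in relative error. To see this, take maxima over subsets of the circular caps in Section 7, scaled into the $(y,t)$-plane.

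Kim, Gibbs, Mahoney and Tibshirani [KGMT26] give efficient online omnipredictors for losses that are proper for a fixed set of quantiles. Like the other works above, they study additive error.

**Multiclass prediction.** With $k$ labels, the sample bounds of [HTY26] and [ROK26] are exponential in $k$, and [ROK26] proves that this is necessary. Their lower bounds hide random signs that a loss can exploit, and [GHR24] uses a collision argument for calibration. Proposition 7.1 uses both ideas. Its decoding step lets it work with few two-valued hypotheses and with approximate responses.

Polynomial calibration weights come from [GKSZ22] and [GHR24]. Used directly on the label grid, they would put the degree in the exponent of $1/\varepsilon$. Local statistics are what keep that exponent fixed.

**Relative approximation.** Guarantees of the form $(1+\gamma)\mathrm{OPT}+\varepsilon$ appear in agnostic learning [Dan15]. Geometrically spaced breakpoints are standard in approximation schemes for stochastic inventory problems [HKMOS09]. Andoni et al. [ABLMW20] give relative-error sketches for hinge sums on the line and rule them out in the plane.

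Our algorithms are exponential in the length of a cell's name, so a polylogarithmic sketch would give only quasipolynomial time. Polynomial time relies on the names having length $O(\log(1/\varepsilon))$ for fixed $\gamma$.
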